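# Optimal Divergence Rate of Linear Filters for Uncertain Sinusoids When the Gain Constraints Are Infeasible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly constrained Kalman filter (LCKF) cancels calibration errors by constraining its gain, which requires enough sensors. We determine what linear filtering can achieve when the constraints have no solution. The model consists of $P$ sinusoids with random-walk amplitudes, observed by $N$ sensors in white noise, whose constant unknown frequencies lie in disjoint bands. The least worst-case mean squared error of linear filters at time $k$ is then $k^{\alpha+o(1)}$ with $0<\alpha\le1$. For every array, $\alpha$ is characterized by a Dirichlet problem in the unit disc. If the bands are equal, equispaced and cover a fraction $\beta$ of the spectrum, and the steering vectors are known with any $N$ cyclically consecutive ones independent, then $\alpha=\beta/N$ for all $N<P$. The proof rests on a limit theorem for matrix spectral factors at high signal-to-noise ratio.

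## 1. Introduction

An array of $N$ sensors receiving $P\ge2$ sinusoids with fluctuating amplitudes is described by the linear discrete state-space model

$$
x_k=Fx_{k-1}+w_{k-1},\qquad y_k=Hx_k+v_k,\qquad k\ge1, \tag{1}
$$

where $F=\operatorname{diag}(e^{j\omega_1},\dots,e^{j\omega_P})$ and $H=[h_1\ \cdots\ h_P]$ are constant. Calibration only tells us that $e^{-j\omega_p}$ lies in an arc $E_p$ of the unit circle, called a band, and that the steering vector $h_p$ lies in a set $\mathcal H_p$. We wish to estimate $Tx_k$, where $T=[t_1\ \cdots\ t_P]\ne0$ is given.

A predictor/corrector filter with gain $\Gamma$ and nominal matrices $\widehat F,\widehat H$ has two mismatch terms in its error recursion:

$$
-(I-\Gamma\widehat H)(F-\widehat F)x_{k-1}+\Gamma(H-\widehat H)x_k. \tag{2}
$$

The state covariance grows with $k$, and such terms are a classical cause of divergence of the Kalman filter [4]. Chaumette and Vincent [1] introduced the general form of the LCKF and proposed to counter parametric errors by linear constraints on the gain. This approach was developed in [2], [3]. Here the two coefficient matrices in (2) vanish for all admissible parameters iff the constraints

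$$
\mathcal C_p:\quad \Gamma h=t_p\ \text{ for all } h\in\mathcal H_p,\qquad p=1,\dots,P, \tag{3}
$$

hold with $T=I$. The LCKF presupposes that its constraints have a solution, which fails for $T=I$ as soon as $P>N$.

This paper asks what the available degrees of freedom are worth when there are too few of them. We allow every linear filter, with arbitrary time variation and memory, and study the minimax mean squared error (MSE)

$$
R_k=\inf_{G_0,\dots,G_{k-1}}\ \sup_{F,H}\ \mathbb E\Big|\sum_{l=0}^{k-1}G_ly_{k-l}-Tx_k\Big|^2. \tag{4}
$$

For disjoint bands and nondegenerate white noises, we show that $R_k$ is bounded iff (3) is solvable. Otherwise it follows a power law $k^{\alpha+o(1)}$, whose exponent we characterize for every array. For equal, equispaced bands covering a fraction $\beta$ of the spectrum, and known steering vectors in general position, the exponent is $\beta/N$ for $N<P$. The error becomes bounded at $N=P$.

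Guaranteed-cost robust filters [5], [6] provide upper bounds on the MSE rather than its optimal growth rate. The closest tools for the rate are scalar: Walsh's theory of approximation by bounded analytic functions [7], and sharp estimates for Hardy space approximation on an arc [8]. The role of the level sets of harmonic measure in our single-sensor formula is classical in that setting. With several sensors, the Wiener–Masani formula [9] gives only the determinant of the relevant spectral factor. We determine its exponential growth in every direction, by means of a harmonic map into a space of filtrations.

The idea that harmonic maps into such spaces (Euclidean buildings) govern large-parameter matrix asymptotics is due, for families of differential equations, to Katzarkov, Noll, Pandit and Simpson [10]. We also borrow the use of automorphisms for interior estimates from Bedford and Taylor [11], and the correction of a patched solution by a $\bar\partial$-equation from the corona problem [12]. To our knowledge, the limit theorem and the filtering exponents below are new.

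Section 2 states the assumptions and Section 3 collects background material. Section 4 derives the general exponent, and Section 5 evaluates it for particular configurations. Section 6 gives an example.

## 2. Notations and signal model

The superscript $^H$ denotes the conjugate transpose, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The matrix of $r\times r$ minors of $X$ is $\Lambda^rX$. The letter $C$ denotes constants independent of $k$ and of the large parameter $s$ used below.

The open unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $\mathcal P[f]$ is the Poisson integral of $f$. Every bounded analytic matrix function $X$ satisfies

$$
\log\|X(z)\|\le\mathcal P[\log\|X\|](z),\qquad z\in\mathbb D. \tag{5}
$$

The following assumptions hold throughout.

* **(A1)** The $E_p$ are pairwise disjoint closed arcs of positive length. The sets $\mathcal H_p\subset\mathbb C^N$ are nonempty and compact. The parameters range independently over these sets.
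* **(A2)** The vectors $x_0,w_0,w_1,\dots,v_1,v_2,\dots$ are zero-mean and mutually uncorrelated. Their covariances are finite and do not depend on the parameters. Those of $w_k$ and $v_k$ are constant and positive definite.

We write $u_p=\mathcal P[1_{E_p}]$ for the harmonic measure of $E_p$, and set $u=\sum_pu_p$, $\beta_p=u_p(0)$ and $\beta=\sum_p\beta_p$. For $0<c<1$, the set $\{u_p>c\}$ is a lens bounded by $E_p$ and a circular arc, so it is connected. Finally, $\Pi_p$ is the orthogonal projector onto $\mathcal S_p=\operatorname{span}\mathcal H_p$.

### 2.1 Equivalent frequency-domain criterion

The error in (4) is a linear combination of the uncorrelated vectors $x_1,w_1,\dots,w_{k-1},v_1,\dots,v_k$. Their covariances lie between $C^{-1}I$ and $CI$. Collecting their coefficients shows that the MSE is within a constant factor of

$$
J_k=\sum_{l=0}^{k-1}\|G_l\|^2+\sum_{p=1}^P\sum_{m=0}^{k-1}\Big|\sum_{l=0}^m\zeta_p^{\,l}G_lh_p-t_p\Big|^2,\qquad \zeta_p=e^{-j\omega_p}. \tag{6}
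$$

The terms with $l=m=0$ give $R_k\ge C^{-1}$, and the zero filter gives $R_k\le Ck$.

Put $s=\frac12\log k$ and suppose that $R_k\le k^a$ with $a>0$. Take a filter within a factor two of the infimum, and form $G(z)=\sum_{l<k}(1-l/k)G_lz^l$. This is the average of the partial sums in (6). By convexity and Parseval's identity,

$$
\begin{gathered}
|G(\zeta)h-t_p|\le Ce^{(a-1)s}\qquad(\zeta\in E_p,\ h\in\mathcal H_p),\\
\|G\|\le f\,e^{as}\ \text{ on }\mathbb T,\qquad\text{where } f\ge1,\ \ \|f\|_{L^2}\le C .
\end{gathered} \tag{7}
$$

Since $0\le\log f\le f$, the factor $f$ contributes only a bounded term when (5) is applied at a fixed point.

### 2.2 Fixed filters and short windows

Suppose that (3) has no solution. Then a finite subsystem has none, so

$$
\eta=\inf_\Gamma\ \max_p\ \max_{h\in\mathcal H_p}|\Gamma h-t_p|>0.
$$

For a fixed summable impulse response with transfer function $G$, we have $J_k/k\to\sum_p|G(\zeta_p)h_p-t_p|^2$. If this limit vanished for all parameters, (5) would show that $G(0)$ solves (3). Hence every fixed stable filter has worst-case MSE of order $k$.

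Next suppose that $G_l=0$ for $l\ge L$. The Bernstein–Walsh inequality [7] bounds the value at $0$ of a polynomial of degree less than $L$ by $C^L$ times its maximum on $E_p$. Therefore $\sup J_k\ge(k-L)\eta^2C^{-2L}$. Windows of length $o(\log k)$ thus have worst-case MSE at least $k^{1-o(1)}$.

## 3. Background on spectral factors and filtrations

### 3.1 Spectral factorization

Let $W$ be a measurable positive definite matrix function on $\mathbb T$, with $W$ and $W^{-1}$ bounded. Then $W=\Phi\Phi^H$ almost everywhere, for some $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are bounded and analytic in $\mathbb D$ [9].

### 3.2 The space of filtrations

Let $\mathcal X$ be the set of Hermitian $N\times N$ matrices. For $b\neq0$, let $\nu(A,b)$ be the smallest eigenvalue of $A$ whose eigenspace is not orthogonal to $b$, and put $\nu(A,0)=+\infty$. Then

$$
\mathcal V_c(A)=\{b:\nu(A,b)>c\}
$$

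is the sum of the eigenspaces with eigenvalue larger than $c$. These subspaces form the *filtration* of $A$, and they determine $A$.

A basis $(b_i)$ with real weights $(c_i)$ is *adapted* to $A$ if $\mathcal V_c(A)=\operatorname{span}\{b_i:c_i>c\}$ for all $c$. It need not be orthogonal. Every weighted basis is adapted to exactly one $A$, whose eigenvalues are the $c_i$. We give $\mathcal X$ the metric

$$
d(A,A')=\sup_{b\ne0}|\nu(A,b)-\nu(A',b)|. \tag{8}
$$

This metric is complete. Any two matrices have a common adapted basis, in which $d(A,A')=\max_i|c_i-c_i'|$. These are [13, Propositions 1.8 and 1.14, Lemma 1.15], applied to the norms $e^{-\nu}$ over the trivially valued field $\mathbb C$.

We need three elementary facts. First, a unit eigenvector of $A'$ with eigenvalue $c$ has $\nu(A,\cdot)\ge c-d(A,A')$. Applying this to an orthonormal eigenbasis gives

$$
\|e^{-sA}e^{sA'}\|\le\sqrt N\,e^{s\,d(A,A')},\qquad s\ge0. \tag{9}
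$$

Second, suppose that $2d(A,A')$ is smaller than every gap between distinct eigenvalues of $A$. Then $\mathcal V_c(A')=\mathcal V_c(A)$ at the midpoint $c$ of each gap. Hence $A'$ preserves the eigenspaces of $A$, the two matrices commute, and $\|A-A'\|=d(A,A')$.

Third, for an $r\times N$ matrix $V$ of rank $r$ and any adapted basis,

$$
\kappa_V(A):=\lim_{s\to\infty}\frac1s\log\|\Lambda^r(Ve^{sA})\|
=\max\Big\{\sum_{i\in I}c_i:\ |I|=r,\ \det\big(V[b_i]_{i\in I}\big)\ne0\Big\}. \tag{10}
$$

Indeed, $e^{-sA}[b_1\cdots b_N]\operatorname{diag}(e^{sc_i})$ is bounded for $s\geq0$ and has constant nonzero determinant. Its inverse is therefore bounded too, and $e^{sA}$ may be replaced by $[b_1\cdots b_N]\operatorname{diag}(e^{sc_i})$ in the limit.

### 3.3 Harmonic fields

We call *harmonic field* a bounded $d$-continuous map $A$ into $\mathcal X$, defined on $\overline{\mathbb D}$ minus a finite subset of $\mathbb T$, such that in $\mathbb D$:

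* $\operatorname{tr}A$ is harmonic;
* every $\kappa_V(A)$ is subharmonic.

By (10), these two conditions hold wherever $A$ has a fixed adapted basis with harmonic weights.

Existence follows from two known results.

1. With the equivalent metric $(\sum_i|c_i-c_i'|^2)^{1/2}$, the space $\mathcal X$ is a complete CAT(0) space. Its geodesics interpolate the weights linearly in a common adapted basis [13, §3], [14].
2. Given a Lipschitz map from $\overline{\mathbb D}$ to a complete CAT(0) space, there is an energy-minimizing map with the same boundary values [15]. It is continuous on $\overline{\mathbb D}$ [15], [16], and its composition with any Lipschitz convex function is subharmonic [17].

By (10), $\kappa_V$ and $\pm\operatorname{tr}$ are Lipschitz and convex. Thus every $d$-Lipschitz map $\overline{\mathbb D}\to\mathcal X$ agrees on $\mathbb T$ with a harmonic field.

## 4. Divergence exponent of linear filters

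### 4.1 High signal-to-noise limit of the spectral factor

Let $A$ be any harmonic field. Using Section 3.1, define

$$
\Phi_s\Phi_s^H=e^{2sA}\ \text{ on }\mathbb T,\qquad M_s(z)=\Phi_s(z)^{-1}e^{sA(z)},\qquad \sigma_s=\frac1s\log\|M_s\|. \tag{11}
$$

On $\mathbb T$, the factor $\Phi_s$ equals $e^{sA}$ times a unitary matrix. The functions $\log|\det\Phi_s|$ and $s\operatorname{tr}A$ are bounded and harmonic, with the same boundary values. Hence $|\det M_s|=1$ and $\sigma_s\ge0$. By (5), the $\sigma_s$ are uniformly bounded. We prove that $\sigma_s\to0$ locally uniformly in $\mathbb D$.

*Compactness.* Let $m$ be an automorphism of the disc. Applying (5) and (9) to $\Phi_s^{-1}(\Phi_s\circ m)$ gives

$$
\|\Phi_s(z)^{-1}\Phi_s(m(z))\|\le\sqrt N\exp\big(s\,\mathcal P[d(A,A\circ m)](z)\big).
$$

By dominated convergence, $d(A,A\circ m)\to0$ in $L^1(\mathbb T)$ as $m$ tends to the identity. A point of a compact subset of $\mathbb D$ is carried to any nearby point by an automorphism close to the identity. So, for every $\varepsilon>0$, all sufficiently close $z,z'$ in that subset satisfy

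$$
\|\Phi_s(z)^{-1}\Phi_s(z')\|\le\sqrt Ne^{\varepsilon s},\qquad
\|e^{-sA(z)}e^{sA(z')}\|\le\sqrt Ne^{\varepsilon s} \tag{12}
$$

for all $s>0$. It follows that $|\sigma_s(z)-\sigma_s(z')|\le2\varepsilon+s^{-1}\log N$. By the Arzelà–Ascoli argument, every sequence $s\to\infty$ has a subsequence along which $\sigma_s$ converges locally uniformly to a bounded continuous function $\sigma\ge0$.

*Boundary values.* Let $\zeta\in\mathbb T$ be a point where $A$ is defined. Applying (5) to $\Phi_s^{-1}e^{sA(\zeta)}$ and using (9) twice gives

$$
\sigma(z)\le\mathcal P[d(A,A(\zeta))](z)+d(A(\zeta),A(z)).
$$

The right side tends to zero as $z\to\zeta$.

*Subharmonicity.* Fix $z_0\in\mathbb D$. Along a further subsequence, there is an eigenprojector $Q$ of $A(z_0)$, with eigenvalue $c$, such that $Z_s=M_s(z_0)Q$ satisfies $s^{-1}\log\|Z_s\|\to\sigma(z_0)$. Extracting again, we may assume that the $r$ largest singular values of $Z_s$ are $e^{s\sigma(z_0)+o(s)}$, and that any others are smaller than these by a factor $e^{-\gamma s}$, for some $\gamma>0$.

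Let $U_s$ ($N\times r$) and $V_s$ ($r\times N$) contain the leading left and right singular vectors, and let $\tau_s$ be the product of the leading singular values. Then

$$
\Lambda^rZ_s=\tau_s\big(\Lambda^rU_s\,\Lambda^rV_s+O(e^{-\gamma s})\big),\qquad V_s=V_sQ.
$$

We may also assume that $V_s\to V$. The matrix $V$ has rank $r$, and $\kappa_V(A(z_0))=rc$.

For $z$ near $z_0$, the matrix $A(z)$ commutes with $A(z_0)$ and $Q$. Hence

$$
M_s(z)Q=X_s(z)Z_sY_s(z),\qquad X_s(z)=\Phi_s(z)^{-1}\Phi_s(z_0),\qquad Y_s(z)=e^{-sA(z_0)}e^{sA(z)}.
$$

Choose $\varepsilon<\gamma/(4r)$. By (12), $X_s^{\pm1}$ and $Y_s^{\pm1}$ have norm at most $\sqrt Ne^{\varepsilon s}$ in a neighbourhood of $z_0$ independent of $s$. The leading term of $\Lambda^r(X_sZ_sY_s)$ then has norm at least $C^{-1}\tau_se^{-2r\varepsilon s}$. The remainder has norm at most $C\tau_se^{(2r\varepsilon-\gamma)s}$. For large $s$, therefore,

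$$
\|M_s(z)\|^r\ge\tfrac12\,\tau_s\,\|\Lambda^r(X_s(z)U_s)\|\,\|\Lambda^r(V_sY_s(z))\|. \tag{13}
$$

Take $s^{-1}\log$ of (13) and average over a small circle centred at $z_0$. The function $\log\|\Lambda^r(X_sU_s)\|$ is subharmonic and vanishes at $z_0$, so its average is nonnegative.

For the last factor, $V_sY_s(z)=e^{-sc}V_se^{sA(z)}$. A nonzero minor of $V$ in an eigenbasis of $A(z)$ stays bounded away from zero when $V$ is replaced by $V_s$ with $s$ large. Thus

$$
\liminf_s\ s^{-1}\log\|\Lambda^r(V_sY_s(z))\|\ge\kappa_V(A(z))-\kappa_V(A(z_0)).
$$

The right side has nonnegative average, because $A$ is a harmonic field. The functions on the left are uniformly bounded below, so Fatou's lemma shows that the average of $\sigma$ is at least $\sigma(z_0)$.

Hence $\sigma$ is bounded and subharmonic, with boundary limit zero outside a finite set. By the maximum principle, $\sigma=0$. Since $\|M_s^{-1}\|\le\|M_s\|^{N-1}$, we have proved:

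**Result 1.** *For every harmonic field $A$, locally uniformly in $\mathbb D$ as $s\to\infty$,*

$$
\|\Phi_s(z)^{-1}e^{sA(z)}\|=e^{o(s)},\qquad\|e^{-sA(z)}\Phi_s(z)\|=e^{o(s)}. \tag{14}
$$

In particular, the one-step prediction error covariance $\Phi_s(0)\Phi_s(0)^H$ has eigenvalues $e^{2s\lambda_i+o(s)}$, where the $\lambda_i$ are the eigenvalues of $A(0)$.

### 4.2 The harmonic field of the array

By (14), $\nu(A(z),b)=-\lim s^{-1}\log|\Phi_s(z)^{-1}b|$ for $b\ne0$. Apply (5) to $\Phi_s^{-1}b$, and to $\Phi_s^{-1}\Phi_s'$ and its inverse, where $\Phi_s'$ belongs to a second harmonic field $A'$. This gives

$$
\nu(A(z),b)\ge\mathcal P[\nu(A,b)](z),\qquad d(A(z),A'(z))\le\mathcal P[d(A,A')](z). \tag{15}
$$

A harmonic field is therefore determined by its boundary values.

For each $n$, choose Lipschitz functions $\chi_{p,n}:\overline{\mathbb D}\to[0,1]$ with disjoint supports, equal on $\mathbb T$ to $1_{E_p}$ except within $1/n$ of the band edges. The map $\sum_p\chi_{p,n}\Pi_p$ is $d$-Lipschitz, so it agrees on $\mathbb T$ with a harmonic field $A_n$. By (15), the $A_n$ are uniformly bounded, and uniformly Cauchy away from the edges. Their limit is a harmonic field.

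From now on, $A$ denotes this limit. It is **the unique harmonic field equal to $\Pi_p$ inside $E_p$ and to $0$ on $\mathbb T\setminus\bigcup_pE_p$.** Using (15), with the comparison fields $0$ and $u_p\Pi_p$, we obtain

$$
\nu(A,b)\le u\ \ (b\ne0),\qquad \nu(A,h)\ge u_p\ \ (h\in\mathcal S_p),\qquad d(A,u_p\Pi_p)\le u-u_p. \tag{16}
$$

By (5), its spectral factors satisfy $\|\Phi_s^{-1}\|\le1$ and $\|\Phi_s\|\le e^{su}$.

### 4.3 Locally solvable constraints

We relax (3) by letting the gain depend on a point of the disc. The constraints are *locally solvable at level $c>0$* if there is a family of matrices $(\Gamma_z)_{z\in\mathbb D}$ such that:

* **(L1)** $\Gamma_z$ satisfies $\mathcal C_p$ whenever $u_p(z)>c$;
* **(L2)** for each $b\ne0$, the map $z\mapsto\Gamma_zb$ is locally constant on the open set $\{z:\nu(A(z),b)>c\}$.

No other regularity is required. The conditions weaken as $c$ increases, and they are void for $c\ge1$. Define

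$$
\alpha=\inf\{c>0:\ \text{the constraints are locally solvable at level }c\}. \tag{17}
$$

### 4.4 From filters to local solutions

Suppose that $R_k\le k^a$ along a sequence of times, where $a>0$, and let $c>a$. Let $G^{(k)}$ be the polynomials in (7). For $h\in\mathcal H_p$, inequality (5) gives

$$
|G^{(k)}(z)h-t_p|\le C_z\,e^{s(a-u_p(z))}. \tag{18}
$$

This tends to zero if $u_p(z)>c$.

Now fix $z$ and $b\neq0$ with $\nu(A(z),b)>c$. For an automorphism $m$, put

$$
D=G^{(k)}\circ m-G^{(k)},\qquad \Omega=\bigcup_p\big(E_p\setminus m^{-1}(E_p)\big).
$$

On $E_p\setminus\Omega$ the targets $t_p$ cancel. Since $\mathcal H_p$ spans $\mathcal S_p$, we get $\|D\Pi_p\|\le Ce^{(a-1)s}$ there. As $e^{s\Pi_p}=I+(e^s-1)\Pi_p$, it follows that almost everywhere on $\mathbb T$,

$$
\|D\Phi_s\|=\|De^{sA}\|\le C\,(f+f\circ m)\,e^{s(a+1_\Omega)}.
$$

If $m$ is close enough to the identity, then $\mathcal P[1_\Omega](z)<c-a$. By (5) and (14),

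$$
|D(z)b|\le\|D(z)\Phi_s(z)\|\,|\Phi_s(z)^{-1}b|\le e^{s(c-\nu(A(z),b))+o(s)}\longrightarrow0. \tag{19}
$$

The points $m(z)$ obtained in this way fill a neighbourhood of $z$.

Extend the ordinary limit to a linear functional $\operatorname{LIM}$ on the vector space of all complex sequences, and set $\Gamma_z=\operatorname{LIM}G^{(k)}(z)$ entrywise. Then (18) gives (L1) and (19) gives (L2). Hence $\alpha\le c$, and

$$
\liminf_{k\to\infty}\frac{\log R_k}{\log k}\ge\alpha. \tag{20}
$$

### 4.5 From local solutions to filters

Let $(\Gamma_z)$ be a local solution at a level $c\in(0,1)$, and let $0<\varepsilon<1$. By (L1), each $\mathcal C_p$ has a solution $\Gamma^p$.

*Patching.* We cover $\overline{\mathbb D}$ by relatively open sets $O_i$, each carrying a constant matrix $B_i$ such that

$$
B_ib=\Gamma_zb\qquad\text{for } z\in O_i\cap\mathbb D,\ \ b\in\mathcal V_{c+\varepsilon}(A(z)). \tag{21}
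$$

There are three kinds of sets.

* Around $z_0\in\mathbb D$, take a disc on which $d(A,A(z_0))<\varepsilon/2$, with the matrix $\Gamma_{z_0}$. If $\nu(A,b)>c+\varepsilon$ at one point of the disc, then $\nu(A,b)>c$ throughout it. So (L2) gives (21).
* Around a point of $\mathbb T$ outside the bands, take a neighbourhood on which $u<c$, with the zero matrix. There $\mathcal V_{c+\varepsilon}(A)=\{0\}$ by (16).
* Around $E_p$, take a neighbourhood on which $u-u_p<\varepsilon$, with the matrix $\Gamma^p$. By (16), a nonzero $b\in\mathcal V_{c+\varepsilon}(A(z))$ has $\nu(u_p(z)\Pi_p,b)>c$. Hence $b\in\mathcal S_p$ and $u_p(z)>c$, so (L1) gives (21).

Choose these sets so that only the neighbourhood of $E_p$ has closure meeting $E_p$. Take a finite subcover and a subordinate smooth partition of unity $(\chi_i)$, and put $B=\sum_i\chi_iB_i$. Then $B=\Gamma^p$ near $E_p$, so the support $K$ of $\bar\partial B$ in $\overline{\mathbb D}$ misses the bands.

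Since $\bar\partial B(z)=\sum_i\bar\partial\chi_i(z)(B_i-\Gamma_z)$, this matrix annihilates $\mathcal V_{c+\varepsilon}(A(z))$. Hence $\|(\bar\partial B)e^{sA}\|\le Ce^{s(c+\varepsilon)}$. The set $K\cap\{u\ge c\}$ is compact in $\mathbb D$, so (14) applies there. On the rest of $K$ we have $\|\Phi_s\|\le e^{sc}$. Therefore

$$
\|(\bar\partial B)\Phi_s\|\le Ce^{s(c+2\varepsilon)}\quad\text{in }\mathbb D. \tag{22}
$$

*Restoring causality.* Enlarge each $E_p$ at both ends to an arc $E_p'$ on which $B=\Gamma^p$. Make the enlargement so small that the arcs stay disjoint and the added parts have harmonic measure at most $\varepsilon$ on $K$. Let $q$ be the scalar outer function with modulus $e^{-s}$ on the added parts and $1$ elsewhere on $\mathbb T$. Then $|q|\le1$ in $\mathbb D$, and $|q|\ge e^{-\varepsilon s}$ on $K\cap\mathbb D$.

With $d^2\xi$ denoting area measure, define

$$
Y(z)=\frac1\pi\int_{\mathbb D}\frac{\bar\partial B(\xi)\,\Phi_s(\xi)}{q(\xi)\,(z-\xi)}\,d^2\xi,\qquad G=B-q\,Y\Phi_s^{-1},\qquad \mu=e^{s(c+3\varepsilon)}.
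$$

The function $Y$ is continuous, and $\|Y\|\le C\mu$ by (22). It satisfies $\bar\partial Y=q^{-1}(\bar\partial B)\Phi_s$ in the sense of distributions. So $G$ is analytic, and $\|G\|\le C\mu$.

Let $h\in\mathcal H_p$. Almost everywhere on $E_p'$ we have $Gh-t_p=-qY\Phi_s^{-1}h$. Here $|\Phi_s^{-1}h|=e^{-s}|h|$ on $E_p$, and $|q|=e^{-s}$ on $E_p'\setminus E_p$. By (5),

$$
|G(z)h-t_p|\le C\mu\exp\big(-s\,\mathcal P[1_{E_p'}](z)\big). \tag{23}
$$

*Truncation.* Fix $\rho\in(0,1)$ such that $\mathcal P[1_{E_p'}](\rho\zeta)\ge1-\varepsilon$ for all $p$ and all $\zeta\in E_p$. At time $k=e^{2s}$, use as filter coefficients the first $L=\lceil s/\log(1/\rho)\rceil$ Taylor coefficients of $G(\rho z)$.

The $l$-th coefficient has norm at most $C\mu\rho^l$. All partial sums on $\mathbb T$ are thus bounded by $C\mu$, and the discarded tail by $C\mu e^{-s}$. For large $k$, (6) and (23) give

$$
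\sup J_k\le C\mu^2\big(L+ke^{-2s(1-\varepsilon)}\big)\le Ck^{c+4\varepsilon}. \tag{24}
$$

### 4.6 The general case

Inequalities (20) and (24) determine the exponent. When $\alpha=1$, the upper bound is supplied by the zero filter. It remains to locate $\alpha$.

If (3) has a solution $\Gamma$, the filter $\Gamma y_k$ has bounded MSE. If it has none, (L1) fails at $z=0$ for every $c<\min_p\beta_p$. If a single $\mathcal C_p$ has no solution, (L1) fails for every $c<1$.

Suppose instead that each $\mathcal C_p$ has a solution $\Gamma^p$, and take disjoint neighbourhoods $O_p$ of the bands. For $c$ close to $1$, we have $\{u>c\}\subset\bigcup_pO_p$ and $\{u_p>c\}\subset O_p$. Setting $\Gamma_z=\Gamma^p$ on $O_p$ and $\Gamma_z=0$ elsewhere then satisfies (L1) and (L2), by (16). Together with Section 2.2, this proves:

**Result 2.** *Under (A1)–(A2), with $\alpha$ given by (17),*

$$
R_k=k^{\alpha+o(1)}. \tag{25}
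$$

*Exactly one of the following cases occurs.*

1. *The constraints (3) have a common solution. Then $R_k$ is bounded and $\alpha=0$.*
2. *Each $\mathcal C_p$ is solvable, but there is no common solution. Then $\min_p\beta_p\le\alpha<1$.*
3. *Some $\mathcal C_p$ is unsolvable. Then $\alpha=1$.*

*For every $\varepsilon>0$, time-varying finite impulse response filters of length $O(\log k)$ achieve worst-case MSE $O(k^{\alpha+\varepsilon})$. In cases 2 and 3, filters of length $o(\log k)$ have worst-case MSE at least $k^{1-o(1)}$.*

For known steering vectors and $T=I$, the exponent depends on $H$ only algebraically. Indeed, an automorphism of the field $\mathbb C$ acts on weighted bases, and hence on $\mathcal X$. It preserves $d$ and the trace, and by (10) it permutes the functions $\kappa_V$. It therefore carries harmonic fields to harmonic fields and local solutions to local solutions.

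Any two matrices $H$, each with entries algebraically independent over $\mathbb Q$, are related by such an automorphism. Thus, for given bands and given $N$, Lebesgue-almost all known arrays have the same exponent.

## 5. Explicit exponents

### 5.1 One sensor, or uncertain directions of arrival

Let $T=I$, and suppose that each $\mathcal C_p$ is solvable and each $\mathcal S_p$ equals $\mathbb C^N$. This covers one sensor with known nonzero gains. It also covers a uniform linear array, $h_p=(1,e^{j\theta_p},\dots,e^{j(N-1)\theta_p})^{\top}$, when each $\theta_p$ ranges over a closed interval of positive length. In that case $\mathcal C_p$ is solved by reading the first sensor.

The solutions $\Gamma^p$ are unique and distinct, and $A=uI$. Condition (L2) says that $\Gamma_z$ is constant on each component of $\{u>c\}$. A level $c\in(0,1)$ is therefore locally solvable iff the $P$ lenses $\{u_p>c\}$ lie in different components.

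Let $E_p$ run counterclockwise from $a_p$ to $b_p$. Then

$$
u=\frac1\pi\arg\Theta,\qquad\Theta(z)=e^{-j\pi\beta}\prod_{p=1}^P\frac{b_p-z}{a_p-z}.
$$

The rational function $\Theta$ maps $\mathbb D$ properly onto the upper half-plane, with degree $P$. The set $\{u>c\}$ is the preimage of a sector, and its components are simply connected by the minimum principle. By the Riemann–Hurwitz formula, their number is $P$ minus the number of critical points of $\Theta$ in the set, counted with multiplicity.

Each component maps onto the sector, so it contains points where $u$ is arbitrarily close to $1$. Such points approach some band $E_p$, where $u-u_p\to0$. Every component thus contains a lens. Hence the lenses are separated iff $\{u>c\}$ contains no critical point, and we obtain:

**Result 3.** *Assume (A1)–(A2) and $T=I$. If each $\mathcal C_p$ is solvable and each $\mathcal H_p$ spans $\mathbb C^N$, then*

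$$
\alpha=\max\Big\{u(z):\ z\in\mathbb D,\ \ \sum_p\frac1{z-a_p}=\sum_p\frac1{z-b_p}\Big\}. \tag{26}
$$

For two antipodal bands of half-width $\delta'$, the critical point is $0$ and $\alpha=2\delta'/\pi$. Automorphisms of the disc preserve both (26) and the cross-ratio of the four edges, and they bring any two bands to this position. So, for two bands of half-width $\delta$ whose centres are $\Delta\in(2\delta,\pi]$ apart,

$$
\alpha=\frac2\pi\arcsin\frac{\sin\delta}{\sin(\Delta/2)}. \tag{27}
$$

### 5.2 Equispaced bands and known steering vectors

Let $N<P$, and let $E_p$ have centre angle $\phi_p=2\pi p/P$ and half-width $\delta<\pi/P$, so that $\beta=P\delta/\pi$. Assume that $\mathcal H_p=\{h_p\}$ and that any $N$ cyclically consecutive steering vectors are independent. Extend $h_p$ and $t_p$ periodically to $p\in\mathbb Z$.

*The field.* Let $\psi$ be the harmonic measure of the arc $|\arg\xi|\le\pi\beta/N$. For $0<r<1$, the function $\vartheta\mapsto\psi(re^{j\vartheta})$ is even. It is strictly decreasing on $[0,\pi]$, as one sees by differentiating its Poisson integral. By the mean value property,

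$$
\psi(-r)<\psi(0)=\beta/N<\psi(r). \tag{28}
$$

For $z=re^{j\phi}\neq0$, let $I(\phi)$ consist of the $N$ consecutive integers $p$ with $-\pi N/P\le\phi-\phi_p<\pi N/P$. Define $\widetilde A(z)$ by the adapted basis $(h_p)_{p\in I(\phi)}$ and the weights

$$
c_p=\psi\big(r^{P/N}e^{jP(\phi-\phi_p)/N}\big). \tag{29}
$$

Replacing $\phi$ by $\phi+2\pi$ shifts the indices by $P$, so $\widetilde A$ is well defined. Put $\widetilde A(0)=(\beta/N)I$.

The weights are locally harmonic off the origin, and $c_{p+N}=c_p$. The basis changes only across the rays $\phi=\phi_p+\pi N/P$, where $h_p$ is replaced by $h_{p+N}$. Near a point of such a ray with $0<r<1$, their common weight is strictly the smallest. Replacing a basis vector of smallest weight does not change a filtration. Hence $\widetilde A$ has a fixed adapted basis with harmonic weights near every point of $\mathbb D\setminus\{0\}$.

On each closed sector between two successive rays, $\widetilde A$ is $d$-continuous except at band edges. This includes the origin, which is therefore a removable singularity for the trace and for each $\kappa_V(\widetilde A)$. On $\mathbb T$, formula (29) gives $\Pi_p$ inside $E_p$ and zero off the bands. By uniqueness, $\widetilde A=A$.

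*Levels $c<\beta/N$.* Along the radius $\phi=\phi_p$, including the origin, (28) gives $\nu(A,h_p)\ge\beta/N>c$. For a local solution, $\Gamma_zh_p$ is constant on that radius by (L2), and equals $t_p$ by (L1). Thus $\Gamma_0H=T$, and (3) is solvable.

*The level $c=\beta/N$.* For $z\ne0$, let $\Gamma_z$ solve the $N$ constraints indexed by $I(\phi)$, and let $\Gamma_0=0$. For $b\neq0$, the set $\{\nu(A,b)>c\}$ excludes the origin.

On a ray where the basis changes, the smallest weight is less than $c$ by (28). There $\mathcal V_c(A)$ lies in the span of the $N-1$ steering vectors common to both sides, on which the two gains agree. This proves (L2).

By (16) and (L2), $\Gamma_zh_p$ is constant on the lens $\{u_p>c\}$. That lens meets the radius $\phi=\phi_p$, where the value is $t_p$. This proves (L1), and we conclude:

**Result 4.** *Assume (A1)–(A2), with equal and equispaced bands and $N<P$. Suppose that the steering vectors are known and that any $N$ cyclically consecutive ones are independent. If $\Gamma H=T$ has no solution, in particular if $T=I$, then*

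$$
R_k=k^{\beta/N+o(1)}. \tag{30}
$$

### 5.3 Equal bands in arbitrary positions

Let $T=I$, $N<P$ and $\beta_p=\beta/P$, with no assumption on the positions of the bands or on the array. Result 2 gives $\alpha\ge\beta/P$. We now show that $\alpha\ge\beta/N-\beta/P$.

Fix an admissible $H$. We may assume that its columns are nonzero, since otherwise $\alpha=1$. Let $a>\alpha$ and take $G$ as in (7). Let $q_p$ be the outer function with boundary modulus $\exp\big(s(\beta/P-1_{E_p})\big)$ and $q_p(0)=1$. Put

$$
X=I-H\operatorname{diag}(1-q_p)\,G.
$$

Then $X(0)=I$, and $\|X\|\le Cfe^{s(a+\beta/P)}$ on $\mathbb T$. On $E_p$,

$$
|Xh_p|=\big|q_ph_p-H\operatorname{diag}(1-q_i)(Gh_p-t_p)\big|\le Ce^{s(a+\beta/P-1)}.
$$

Hadamard's inequality therefore gives, on $\mathbb T$,

$$
|\det X|\le Cf^N\exp\Big(sN(a+\beta/P)-s\sum_p1_{E_p}\Big).
$$

Applying (5) to $\det X$ at the origin and letting $s\to\infty$ yields $N(a+\beta/P)\ge\beta$. Hence:

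**Result 5.** *Under (A1)–(A2), if $T=I$, $N<P$ and the bands have equal length, then*

$$
\alpha\ge\max\Big\{\frac\beta P,\ \frac\beta N-\frac\beta P\Big\}\ge\frac{\beta}{2N}. \tag{31}
$$

No placement of these bands and no array can therefore reduce the exponent in (30) by more than a factor of two.

## 6. An illustrative example

Take four equispaced nominal frequencies, each known to within $\pm\pi/8$, so that $\beta=1/2$. The sources reach a uniform linear array with distinct spatial frequencies $\theta_p$, and the whole state is to be estimated. For $N\le4$, any $N$ steering vectors form an invertible Vandermonde matrix. Results 2–4 give the following values of $R_k$, where powers are understood up to a factor $k^{o(1)}$.

| | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| Known directions | $k^{1/2}$ | $k^{1/4}$ | $k^{1/6}$ | bounded |
| Each direction uncertain over an interval | $k^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ |

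The bounded entry is the only one in which the constraints (3) can be imposed. In all other entries, every fixed stable filter has worst-case MSE of order $k$, including the steady-state Kalman filter of the nominal model. With known directions, the second and third sensors lower the exponent even though the constraints remain infeasible. An arbitrarily small fixed uncertainty in every direction removes this improvement of the exponent.

## 7. Conclusion

For sinusoids with random-walk amplitudes and frequencies in disjoint uncertainty bands, solvability of the gain constraints is necessary and sufficient for a linear filter to have bounded worst-case MSE. When the constraints are infeasible, the least level at which they are locally solvable in the disc is the exact divergence exponent. Filters of logarithmic length come arbitrarily close to this exponent.

The lower bounds concern linear filters only, and do not apply to nonlinear schemes that estimate the frequencies. We have not determined the factor $k^{o(1)}$ in (25), nor whether (31) can be improved to $\beta/N$.
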